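# Tight query–depth tradeoff for tomography of low-rank unitary channels

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Li and Yang showed that one layer of parallel queries learns an arbitrary $d$-dimensional unitary channel as efficiently as any sequential strategy. We show that this fails, at every fixed depth, once the unitary is promised to differ from the identity by a matrix of small rank $r$. With $t$ layers of queries and unlimited quantum memory, learning such a channel to diamond distance $\varepsilon$ takes
$$\Theta\!\left(t\,(d/r)^{1/(2t)}\,dr/\varepsilon\right)$$
queries for all $1\le t\le 1+\ln(d/r)$, with universal constants. For rank one, the costs at successive depths scale as $d^{3/2},d^{5/4},d^{7/6},\dots$, so each additional layer gives a polynomial saving. The algorithm runs a block power method on squeezed probes. The lower bound tracks a determinant of Casimir operators on the Grassmannian. As an application, we determine the cost of learning a pure state or a subspace from its reflection oracle at bounded depth.

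## 1 Introduction

A closed quantum system of dimension $d$ evolves by a unitary channel $\mathcal U(\cdot)=U(\cdot)U^\dagger$. Haah, Kothari, O'Donnell and Tang [HKOT23] proved that learning $\mathcal U$ to diamond distance $\varepsilon$ takes $\Theta(d^2/\varepsilon)$ queries, using a sequential algorithm. He, Li and Yang [HLY26] attained the same bound with all queries made at once. When nothing is known about $U$, query depth is therefore worth at most a constant factor.

Often something is known. A device may implement its intended gate except on a few unknown states, or evolve under a Hamiltonian of low rank, or reflect about an unknown subspace. After the known part is undone, each of these lies in
$$\mathsf U(d,r):=\{U\in\mathsf U(d):\operatorname{rank}(U-I)\le r\}.$$
This family has $\Theta(dr)$ parameters and equals $\mathsf U(d)$ when $r=d$. However, the learner does not know where $U$ acts, and a parallel learner must commit to its probe before finding out. This suggests the following question.

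> *Do parallel queries remain optimal under a rank promise? If not, how much is each further layer of queries worth?*

A *$t$-layer protocol* with widths $N_1,\dots,N_t$ applies $\mathcal U^{\otimes N_i}$ in its $i$-th layer. It may keep any quantum memory and apply arbitrary channels before, between and after the layers. Let $Q_t(d,r,\varepsilon)$ be the least total $\sum_iN_i$ with which such a protocol outputs, for every $U\in\mathsf U(d,r)$, a unitary $\widehat U$ satisfying $\Pr[\|\widehat{\mathcal U}-\mathcal U\|_\diamond\le\varepsilon]\ge2/3$.

**Theorem 1.1 (Query–depth tradeoff).** *Let $d\ge2$, $1\le r\le d$, $0<\varepsilon\le1/20$ and $\Lambda:=1+\ln(d/r)$. For every integer $1\le t\le\Lambda/\varepsilon$,*
$$
Q_t(d,r,\varepsilon)=
\begin{cases}
\Theta\!\left(t\left(\dfrac dr\right)^{1/(2t)}\dfrac{dr}{\varepsilon}\right), & t\le\Lambda,\\[3mm]
\Theta\!\left(\Lambda\,\dfrac{dr}{\varepsilon}\right), & t\ge\Lambda .
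\end{cases}
$$
*The constants are universal. The upper bound uses only uncontrolled queries to $\mathcal U$ and passes only classical information between layers. The lower bound also holds for controlled queries.*

The case $r=d$, $t=1$ is the bound of [HLY26]. For general $r$, strictly parallel tomography costs $\Theta(d^{3/2}r^{1/2}/\varepsilon)$, the geometric mean of $d^2/\varepsilon$ and $dr/\varepsilon$. Two layers cost $\Theta(d^{5/4}r^{3/4}/\varepsilon)$. The savings continue until logarithmic depth, and the cost then stays flat up to depth $\Lambda/\varepsilon$. We do not determine the complexity beyond that depth, and we make no claim about gate complexity.

### 1.1 Prior work

To our knowledge, the dependence of this problem on query depth has not been studied. The best one-layer bound we are aware of is $O(d^2/\varepsilon)$, obtained by ignoring the promise.

**Parallel unitary tomography.** Concurrently with [HLY26], Scully and Zhou [SZ26] obtained $O(d^2\log d/\varepsilon)$ parallel queries. Schmidhuber and Harrow [SH26] then found the optimal dependence on the failure probability, with efficient circuits. Zheng, Wang, Yu and Zhang [ZWYZ26] proved a near-$\sqrt d$ overhead at high precision for nonadaptive protocols with little quantum memory. That overhead disappears with unlimited memory, which our lower bound allows. Parallel strategies are optimal for covariant estimation of a group of unitaries [CDP08], but $\mathsf U(d,r)$ is not a group when $r<d$.

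**Low-rank reflections and the power method.** The closest algorithmic result is due to Chen, Gilyén and de Wolf [CGW24, Theorem 4.6]. They learn a rank-$r$ projector from $\widetilde O(dr/\varepsilon)$ sequential controlled reflections, using the noisy power method of Hardt and Price [HP14]. We take this outline from them. Our algorithm performs each iteration in a single layer, allows arbitrary eigenphases, and has the optimal logarithmic factor in the stated range of depths. Classically, Simchowitz, El Alaoui and Recht [SER18] used a determinant potential against matrix–vector algorithms, and Kacham and Woodruff [KW23] bounded the number of rounds needed for noisy matrix sensing.

**Separations between query architectures.** Depth is known to matter for discrete oracle problems. Unstructured search at depth $t\le\sqrt d$ costs $\Theta(d/t)$ queries [Zal99], so a constant number of layers saves only a constant factor. Girish, Sinha, Tal and Wu [GSTW24] constructed promise problems that separate consecutive depths. Theorem 1.1 exhibits such a hierarchy in tomography and determines every exponent.

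### 1.2 Applications

Reflections about a rank-$r$ projector belong to $\mathsf U(d,r)$, and our lower bound applies to them directly.

**Corollary 1.2 (Tomography from a reflection oracle).** *Let $d/r$ exceed a universal constant, and let $t\le\Lambda$. Learning a rank-$r$ projector $P$ to operator-norm error $1/10$ from $t$ layers of queries to $I-2P$ takes $\Theta(t\,dr\,(d/r)^{1/(2t)})$ queries. In particular, learning a pure state from its reflection takes $\Theta(t\,d^{1+1/(2t)})$ queries.*

Hence the $\widetilde O(d)$ query count of [CGW24] for pure states is attainable at depth $O(\log d/\log\log d)$, and at no asymptotically smaller depth. The proof is in Section 5.

### 1.3 Technical overview

**A matrix–vector product in one layer.** We regard parallel queries as photons passing through an interferometer $U$. A displaced two-mode squeezed probe with $O(Kd)$ photons returns a noisy product of $U-I$ with a chosen vector, amplified by a gain $K$. With $O(r)$ probes, one layer multiplies our overlap with each relevant eigenvector by about $K\varepsilon$. The overlap starts at $\sqrt{r/d}$, so we need $(K\varepsilon)^t\approx\sqrt{d/r}$. The remaining estimation takes no extra layer, because it uses stored probes from the last one.

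**A determinant that one layer cannot increase much.** For the lower bound we take $U=e^{i\theta P}$ with $P$ random, and view the learner's state as a function of $P$. We track the expectation of an operator $D$ that plays the role of the determinant of an $r\times r$ Fisher information matrix. This follows the spirit of multiplicative adversaries and purified oracles [Špa08, Zha19]. The potential starts below $(dr)^r$ and must reach $(cd)^{2r}$.

A commutator estimate shows that $N\ge dr$ parallel queries multiply it by at most $\exp(O(\theta N/d))$. That is too weak for wide layers. However, the potential is a trigonometric polynomial of degree $r$ in $\theta$. We therefore use the estimate only at small angles and extrapolate, which improves the factor to $(1+O(\theta N/dr))^{2r}$.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $Z^+$ for the pseudoinverse, and $s_j(Z)$ for the $j$-th largest singular value. The letter $C$ denotes universal constants that may change between occurrences. Recall that $\|\mathcal U-\mathcal W\|_\diamond\le2\|U-W\|$.

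### 2.1 Random matrices and polynomials

A *Gaussian* matrix has independent standard circular complex entries.

**Fact 2.1** (see [Ver18, CD05]). *A $p\times q$ Gaussian matrix satisfies $\mathbf E\|G\|^2\le C(p+q)$. If $q\ge5p$, then $\mathbf E\|G^+\|^2\le C/q$.*

For a matrix $Z$ and a vector $u$, put $|u|_Z:=\min\{\|c\|:Zc=u\}$, with value $\infty$ if there is no such $c$.

**Lemma 2.2.** *Let $Z$ be a fixed $r\times6r$ matrix and $G$ a Gaussian matrix of the same size. There is a random variable $\chi$ with $\mathbf E\chi\le C$ such that $|u|_{Z+G}\le\chi|u|_Z$ for all $u$.*

*Proof.* After a unitary change of columns, $Z$ is supported on its first $r$ columns. Then $(Z+G)(Z+G)^\dagger\succeq G_2G_2^\dagger$, where $G_2$ consists of the other $5r$ columns of $G$. If $Zc=u$, then $Z+G$ maps $c-(Z+G)^+Gc$ to $u$. Take $\chi=1+\|G\|\,\|G_2^+\|$, and apply Cauchy–Schwarz and Fact 2.1. ∎

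**Fact 2.3** (Chebyshev; see [Riv74]). *If a real polynomial $p$ of degree at most $m$ satisfies $|p|\le M$ on $[-x_0,x_0]$, then $|p(x)|\le M(2x/x_0)^m$ for $x\ge x_0$. In particular, its coefficient of $x^m$ is at most $M(2/x_0)^m$.*

### 2.2 Representation theory

Let $\mathcal W_\xi$ be the irreducible representation of $\mathsf U(d)$ with highest weight $\xi_1\ge\dots\ge\xi_d$. Let $e_{ab}$ denote the matrix units, $L_{ab}$ their action in a representation, and $\mathbf e_i$ the standard basis of the weight lattice. Let $\mathrm{Gr}$ be the set of rank-$r$ projectors on $\mathbb C^d$ with its invariant probability measure, where $2r<d$. The group acts on functions by $(gf)(P)=f(g^\dagger Pg)$.

**Fact 2.4** (see [GW09]).

1. *We have $L^2(\mathrm{Gr})=\bigoplus_\mu\mathcal W_{\xi(\mu)}$, where $\mu$ runs over partitions with at most $r$ parts and $\xi(\mu)=(\mu_1,\dots,\mu_r,0,\dots,0,-\mu_r,\dots,-\mu_1)$.*
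2. *For each $m$, the enveloping algebra of $\mathfrak{gl}_d$ has a central element $C_m$ that acts on $\mathcal W_\xi$ by $\sum_k(\xi_k-k+\frac{d+1}2)^m$. Up to terms of degree less than $m$, it equals $\sum e_{a_1a_2}e_{a_2a_3}\cdots e_{a_ma_1}$.*

**Fact 2.5** (see [PP68] and [VK92, Chapter 18]). *The space $\mathbb C^d\otimes\mathcal W_\xi$ is the sum of the $\mathcal W_{\xi+\mathbf e_i}$ with $\xi+\mathbf e_i$ nonincreasing. The operator $\mathbf L=\sum_{a,b}e_{ab}\otimes L_{ba}$ acts on $\mathcal W_{\xi+\mathbf e_i}$ by $x_i:=\xi_i-i+1$. Moreover,*
$$\operatorname{tr}_{\mathbb C^d}(\mathbf L-z)^{-1}=1-\prod_{k=1}^d\frac{x_k-1-z}{x_k-z}.\tag{1}$$
*The $\mathsf U(d-1)$-components of $\mathcal W_\xi$ have highest weights $\xi'$ with $\xi_k\ge\xi'_k\ge\xi_{k+1}$. On such a component, with $x'_k:=\xi'_k-k$,*
$$\langle d|(\mathbf L-z)^{-1}|d\rangle=\frac{\prod_{k=1}^{d-1}(x'_k-z)}{\prod_{k=1}^d(x_k-z)}.\tag{2}$$

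The partial-fraction coefficients of (1) are ratios of Weyl dimensions. Those of (2) are squared Clebsch–Gordan coefficients.

The next lemma rests on a standard coherent-state representation of the generators (compare [Sim80]), which we derive for completeness.

**Lemma 2.6.** *Let $T\succeq0$ act on $\mathbb C^d\otimes\mathcal H$. Suppose that $\langle v|T|v\rangle\preceq I$ for all unit $v\in\mathbb C^d$, and that $\operatorname{tr}_{\mathbb C^d}T\preceq2rI$. On $(\mathbb C^d)^{\otimes N}\otimes\mathcal H$, let $T^{(i)}$ act on the $i$-th factor and $\mathcal H$. Then $\sum_iT^{(i)}\preceq(N+2dr)I$.*

*Proof.* It suffices to work in an irreducible component $(\pi,\mathcal W_\lambda)$ of $(\mathbb C^d)^{\otimes N}$, where $\lambda$ is a partition of $N$. Let $\Pi$ project onto its highest weight vector. Put $\Pi_g=\pi(g)\Pi\pi(g)^\dagger$, so that $\dim\mathcal W_\lambda\int\Pi_g\,dg=I$.

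For a matrix $X$, write $X^g=g^\dagger Xg$. Raising operators annihilate the highest weight vector, so
$$d\pi(X^g)\Pi=\sum_j\lambda_jX^g_{jj}\Pi+\sum_{k>j}X^g_{kj}\,[d\pi(e_{kj}),\Pi].$$
Conjugate by $\pi(g)$ and integrate. The conjugated commutator is the right derivative of $\Pi_g$ along $e_{kj}$. Integration by parts replaces the corresponding term by $(X^g_{jj}-X^g_{kk})\Pi_g$. Thus
$$d\pi(X)=\dim\mathcal W_\lambda\int\sum_j(\lambda_j+d+1-2j)X^g_{jj}\,\Pi_g\,dg.$$
By linearity,
$$\sum_iT^{(i)}=\dim\mathcal W_\lambda\int\Pi_g\otimes\sum_j(\lambda_j+d+1-2j)\langle j|g^\dagger Tg|j\rangle\,dg.$$
The inner sum is at most $\sum_j\lambda_j+d\operatorname{tr}_{\mathbb C^d}T\preceq N+2dr$. ∎

## 3 Constructing the learning algorithm

### 3.1 Noisy matrix products from parallel queries

For a unitary $W$, let $\Gamma(W)=\bigoplus_n\operatorname{Sym}^n(W)$ be its action on $d$ bosonic modes. We use two-mode squeezed states and the continuous-variable Bell measurement [BK98]. Squeezed probes were used to learn bosonic unitaries in [FIL+25].

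**Lemma 3.1 (The probe).** *For every gain $K>0$ and vector $x\in\mathbb C^d$, there is a state of $d$ signal modes and $d$ idler modes with the following properties.*

1. *Its signal photon number has mean $m\le K(\|x\|^2+d)/2$ and variance at most $(K+1)m$.*
2. *If $\Gamma(W)$ is applied to the signal, a measurement independent of $W$ returns a vector distributed as $K(W-I)(x+g)+g'$, where $g,g'$ are independent Gaussian vectors.*

*Proof.* Put $\kappa=\sqrt{4K^2+1}$ and $\alpha=Kx/\sqrt\kappa$. Take $d$ two-mode squeezed vacua with $\bar n=(\kappa+\kappa^{-1}-2)/4\le K/2$ photons per mode. Displace the signal $a$ by $\alpha$ and the idler $b$ by $\bar\alpha$. The signal is a displaced thermal state. Its photon number has mean $d\bar n+\|\alpha\|^2$ and variance $d\bar n(\bar n+1)+(2\bar n+1)\|\alpha\|^2$, which proves the first claim.

Under the Wigner distribution, $u=a-\bar b$ and $w=a+\bar b$ are independent circular Gaussian vectors. Their means are $0$ and $2\alpha$, and their covariances are $I/\kappa$ and $\kappa I$. After $\Gamma(W)$, measure the commuting normal operators $a_j-b_j^\dagger$. The outcome is distributed as $\frac12(W-I)w+\frac12(W+I)u$.

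Write $B=W-I$ and note that $(W+I)(W+I)^\dagger=4I-BB^\dagger$. Multiplied by $\sqrt\kappa$, the outcome has mean $KBx$ and covariance $K^2BB^\dagger+I$, as required. ∎

A *$(K,X)$-probe* consists of one such state for each column of a matrix $X$. Measuring it returns
$$Y=K(W-I)(X+G)+G',\tag{3}$$
where $G,G'$ are fresh Gaussian matrices that we do not observe. We may delay the measurement and first apply $\Gamma(Z)$ for any known unitary $Z$. This replaces $W$ by $ZW$ at no query cost.

**Lemma 3.2 (Simulation by one layer).** *Consider finitely many probes with gains at most $K$ and total mean signal photon number at most $M$. One layer of $\lceil2M\rceil$ queries to $\mathcal U$ applies $\Gamma(e^{i\phi}U)$ to all of them, up to trace distance $(K+1)/M$. Here $\phi$ is an unknown uniformly random phase common to all probes.*

*Proof.* Measure the total signal photon number $n$. Forgetting the outcome is equivalent to applying $\Gamma(e^{i\phi}I)$ for a uniform $\phi$. With $k$ columns in total, the $n$-photon sector is
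$$\operatorname{Sym}^n(\mathbb C^d\otimes\mathbb C^k)\subseteq(\mathbb C^d)^{\otimes n}\otimes(\mathbb C^k)^{\otimes n},$$
on which the desired action is $U^{\otimes n}\otimes I$. If $n\le2M$, apply it and feed dummy states to the unused queries. By Chebyshev's inequality, $\Pr[n>2M]\le(K+1)/M$. ∎

Trading control for a random phase in this way is the idea behind [TW25].

### 3.2 Fixing the global phase

The rank promise lets us estimate $\phi$ from additional probes in the same layer.

**Lemma 3.3.** *Let $W=e^{i\phi}U$ with $U\in\mathsf U(d,r)$, let $d/r$ exceed a universal constant, and let $K\ge1$. Probes with gains at most $2K$ and total mean photon number $O(Kdr)$ yield $\hat\phi$ with $|e^{i(\phi-\hat\phi)}-1|\le1/K$, except with probability $O(\sqrt{r/d})$.*

*Proof.* Let $E$ consist of the first $2r+1$ columns of $I$. Prepare a $(2^j,\sqrt d\,E)$-probe for each $0\le j\le J:=\lceil\log_2K\rceil$. Set $\phi_0=0$, and write $\zeta_j=e^{i(\phi-\phi_j)}-1$.

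Apply $\Gamma(e^{-i\phi_j}I)$ to probe $j$ and measure it. By (3), the matrix $Z:=E^\dagger Y/(2^j\sqrt d)$ equals $\zeta_jI+\Delta$ plus a matrix of rank at most $r$, where
$$\Delta=(\zeta_jE^\dagger G+2^{-j}E^\dagger G')/\sqrt d.$$
Choose $\zeta$ with $|1+\zeta|=1$ to minimize $s_{r+1}(Z-\zeta I)$. The minimum is at most $\|\Delta\|$, so Weyl's inequality gives
$$|\zeta-\zeta_j|=s_{2r+1}\big((\zeta-\zeta_j)I\big)\le2\|\Delta\|.$$
Set $\phi_{j+1}=\phi_j+\arg(1+\zeta)$. Then $|\zeta_{j+1}|=|\zeta-\zeta_j|$, and hence
$$\mathbf E|\zeta_{j+1}|\le\varrho\,(\mathbf E|\zeta_j|+2^{-j}),\qquad\varrho=C\sqrt{r/d}\le1/3.$$
By induction, $\mathbf E|\zeta_j|\le2^{1-j}$. Therefore $\mathbf E|\zeta_{J+1}|\le3\varrho/K$, and Markov's inequality finishes the proof. ∎

### 3.3 Finding the subspace

Put $A=U-I$. We run a block power method with $6r$ columns. Start from $X_1=0$. In step $i$, measure a $(K,X_i)$-probe to obtain $Y_i$. Let $V_i$ be a $d\times6r$ isometry onto the column space of $Y_i$, and set $X_{i+1}=\sqrt d\,V_i$.

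**Lemma 3.4.** *Let $d\ge6r$, $0<\eta\le1$ and $K=C_1(d/r)^{1/(2t)}/\eta$, for a large universal constant $C_1$. Suppose that step $i$ samples (3) with $W=(1+\zeta_i)U$, where $|1+\zeta_i|=1$, $|\zeta_i|\le1/K$, and $\zeta_i$ is fixed before that sample is drawn. Then, with probability at least $0.99$,*
$$\|A(I-V_tV_t^\dagger)\|\le2\eta.$$

*Proof.* Let $\mathcal S$ be an $r$-dimensional span of eigenvectors of $A$ that contains its range. Let $\mathcal S_\eta\subseteq\mathcal S$ be spanned by the eigenvectors whose eigenvalues have modulus at least $\eta$. Put $A_i=(1+\zeta_i)A+\zeta_iI$. Splitting rows along $\mathcal S\oplus\mathcal S^\perp$ gives
$$Y_{i,\mathcal S}=KA_i(X_{i,\mathcal S}+G_{\mathcal S})+G'_{\mathcal S},\qquad Y_{i,\perp}=K\zeta_i(X_{i,\perp}+G_\perp)+G'_\perp.$$
Given the past, these blocks are independent, and $\mathbf E\|Y_{i,\perp}\|\le C\sqrt d$. Define
$$p_i=\max\{|Au|_{Y_{i,\mathcal S}}:u\in\mathcal S_\eta,\ \|u\|\le1\},\qquad q_i=p_i\|Y_{i,\perp}\|/\eta.$$

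Take $u\in\mathcal S_\eta$ with $\|u\|\le1$. Since $|\zeta_i|\le\eta/2$, we have $Au=A_iu'$ for some $u'\in\mathcal S_\eta$ with $\|u'\|\le2$. Lemma 2.2, applied to $G'_{\mathcal S}$, gives
$$|Au|_{Y_{i,\mathcal S}}\le\frac{\chi'}K\,|u'|_{X_{i,\mathcal S}+G_{\mathcal S}}.\tag{4}$$
For $i=1$, the last factor is at most $2\|G_{\mathcal S}^+\|$.

For $i>1$, write $u'=Au''$ with $u''\in\mathcal S_\eta$ and $\|u''\|\le2/\eta$. There is then a vector $c$ with $Y_{i-1,\mathcal S}\,c=u'$ and $\|c\|\le2p_{i-1}/\eta$. The vector $Y_{i-1}c$ lies in the range of $V_{i-1}$, has $\mathcal S$-component $u'$, and has norm at most $2(1+q_{i-1})$. Hence $|u'|_{X_{i,\mathcal S}}\le2(1+q_{i-1})/\sqrt d$. Applying Lemma 2.2 to $G_{\mathcal S}$ in (4) gives
$$p_i\le\frac{2\chi\chi'(1+q_{i-1})}{K\sqrt d}.$$

Taking conditional expectations in turn, we obtain
$$\mathbf Eq_1\le\varrho\sqrt{d/r},\qquad\mathbf Eq_i\le\varrho\,(1+\mathbf Eq_{i-1}),\qquad\varrho=\frac C{K\eta}\le\frac{(r/d)^{1/(2t)}}{200}.$$
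Thus $\mathbf Eq_t\le\sum_{j\ge1}200^{-j}<0.01$, and $q_t\le1$ with probability at least $0.99$.

On this event, $Au$ is within $\eta$ of the range of $V_t$ for every unit $u\in\mathcal S_\eta$. On $\mathcal S_\eta^\perp$, the norm of $A$ is at most $\eta$. So $\|(I-V_tV_t^\dagger)A\|\le2\eta$. As $A$ is normal, this norm equals $\|A(I-V_tV_t^\dagger)\|$. ∎

### 3.4 Learning the unitary on the subspace

The probes in the next lemma are prepared without knowing the subspace, so they can be sent through the last layer. The error is halved repeatedly, as in [HKOT23], but all corrections are applied after the queries.

**Lemma 3.5.** *Let $0<\eta\le1$. Let $W$ be a unitary and $V$ a $d\times k$ isometry with $\|(W-I)(I-VV^\dagger)\|\le\eta$. There is a random collection of probes, independent of $V$ and $W$, with gains at most $1/\eta$ and total mean photon number $O(dk/\eta)$, with the following property. Given $V$ and these probes after $\Gamma(W)$, one can find a unitary within $C\eta$ of $W$ with probability at least $0.9$.*

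*Proof.* Put $\Pi=VV^\dagger$. By normality, $\|(I-\Pi)(W-I)\|\le\eta$ as well. Let $\mathsf G$ be the group of unitaries that act as the identity on $\ker\Pi$. The matrix $W$ is within $2\eta$ of $\Pi W\Pi+I-\Pi$, whose singular values lie in $[\sqrt{1-\eta^2},1]$. So $W$ is within $3\eta$ of $\mathsf G$.

Draw a $d\times5k$ Gaussian matrix $X$. With probability at least $0.95$,
$$\|X\|_F^2\le Cdk,\qquad\|(V^\dagger X)^+\|\le C/\sqrt k,\qquad\|\Pi(W-I)(I-\Pi)X\|\le C\eta\sqrt k.$$
Abort if the first inequality fails, and condition on all three. Prepare a $(2^j,bX)$-probe for each $0\le j<J:=\lceil\log_2(1/\eta)\rceil$, where $b$ is a large constant.

Start from $W_0=I$. Given $W_j\in\mathsf G$, put $B=W_j^\dagger W-I$ and $\delta_j=\|B\|=\|W-W_j\|$. Apply $\Gamma(W_j^\dagger)$ to probe $j$, measure it, and form $\widehat B=\Pi Y(V^\dagger X)^+V^\dagger/(2^jb)$. Then
$$\widehat B-\Pi B\Pi=\Big[W_j^\dagger\Pi(W-I)(I-\Pi)X+\frac{\Pi BG}b+\frac{\Pi G'}{2^jb}\Big](V^\dagger X)^+V^\dagger.$$
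Also $\|B-\Pi B\Pi\|\le2\eta$. Since $\Pi$ has rank $k$, Fact 2.1 gives
$$\mathbf E\big[\|\widehat B-B\|\bigm|W_j\big]\le C\eta+\frac Cb(\delta_j+2^{-j}).$$
Let $W_{j+1}$ be an element of $\mathsf G$ nearest to $W_j(I+\widehat B)$. Then $\delta_{j+1}\le2\|\widehat B-B\|+3\eta$. For large $b$, it follows that
$$\mathbf E\delta_{j+1}\le C\eta+\tfrac13(\mathbf E\delta_j+2^{-j}).$$
By induction, $\mathbf E\delta_j\le2^{1-j}+2C\eta$. Apply Markov's inequality at $j=J$. ∎

Taking $V=I$ in Lemma 3.5 and applying Lemma 3.2 gives another proof of the $O(d^2/\varepsilon)$ bound of [HLY26].

## 4 Bounding the progress of a query layer

Throughout this section, $d\ge4r$. Define $a(n):=2\sqrt{n(n+2)}$. We prove the following inequality, which holds at every depth.

**Theorem 4.1.** *Let $0<\theta\le\pi$, and let $P\in\mathrm{Gr}$ be uniformly random. Suppose that a protocol with widths $N_1,\dots,N_t$ makes possibly controlled queries to $e^{i\theta P}$, and outputs $\widehat P\in\mathrm{Gr}$ with $\|\widehat P-P\|\le1/10$ with probability at least $2/3$. Then*
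$$\prod_{i=1}^t\Big(1+8\theta\,a\big(\tfrac{N_i}{dr}\big)\Big)\ge\frac1{36}\sqrt{\frac dr}.$$

### 4.1 The potential

Dilate the protocol's operations to isometries. Its state is then a smooth vector-valued function $\psi(P)$. Let $D$ act on the summand $\mathcal W_{\xi(\mu)}$ of $L^2(\mathrm{Gr})$ by the positive number
$$D(\mu)=\prod_{j=1}^r(\mu_j+r-j+1)(\mu_j+d-r-j),$$
and put $\Phi(\psi)=\langle\psi|D|\psi\rangle$. Isometries that do not depend on $P$ preserve $\Phi$. Initially, $\Phi=D(0)\le(dr)^r$.

For a Hermitian matrix $H$, define
$$\Delta_H(P)=\prod_{j=1}^rs_j\big((I-P)HP\big)^2.$$

**Lemma 4.2 (Polynomial structure).** *Let $\psi$ be smooth.*

1. *The function $s\mapsto\Phi((e^{isP})^{\otimes N}\psi)$ is a trigonometric polynomial of degree at most $r$.*
2. *The function $s\mapsto\Phi(e^{is\operatorname{tr}(HP)}\psi)$ is a polynomial of degree at most $2r$. Its coefficient of $s^{2r}$ is $\langle\psi|\Delta_H|\psi\rangle$.*

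*Proof.* With $\ell_j=\mu_j-j+\frac{d+1}2$, we have $D(\mu)=\prod_j\big(\ell_j^2-(\frac{d-1}2-r)^2\big)$. The element $C_{2m}$ acts on $\mathcal W_{\xi(\mu)}$ by $2\sum_j\ell_j^{2m}$ plus a constant. By Newton's identities, $D$ is the action of a central element $Z$ of degree $2r$ that is a polynomial in $C_2,\dots,C_{2r}$.

Write $P=gP_0g^\dagger$ with $P_0=e_{11}+\dots+e_{rr}$, and lift functions to $\mathsf U(d)$. Let $\partial_X$ be the derivative along $g\mapsto ge^{\tau X}$, extended complex-linearly in $X$. Each $\mathcal W_{\xi(\mu)}$ is self-dual, so $Z$ also acts as $D$ through these derivatives.

For the first claim, define the charge $q\in\{0,\pm1\}$ of a matrix unit $X$ by $[P_0,X]=qX$. As $Z$ commutes with $P_0$, it is a linear combination of words of length at most $2r$ and total charge zero. Each such word has at most $r$ letters of charge $1$ and at most $r$ of charge $-1$. With $\pi(g)=g^{\otimes N}$ and $O_s=\pi(ge^{isP_0}g^\dagger)$, we have
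$$O_s^\dagger\partial_XO_s=\partial_X+(e^{-isq}-1)\,d\pi(gXg^\dagger).$$
Hence $O_s^\dagger DO_s$ contains only frequencies in $[-r,r]$.

For the second claim, conjugation by $e^{is\operatorname{tr}(HP)}$ replaces $\partial_{e_{ab}}$ by $\partial_{e_{ab}}+sM_{ba}$, where $M=i[P_0,g^\dagger Hg]$. The eigenvalues of $M$ are $0$ and $\pm\sigma_j$, with $\sigma_j=s_j((I-P)HP)$. So $C_{2m}$ becomes a polynomial in $s$ with top term $2s^{2m}\sum_j\sigma_j^{2m}$. The same Newton identities show that the top term of $D$ is $s^{2r}\prod_j\sigma_j^2$. ∎

### 4.2 The growth rate at small angles

We work on $\mathbb C^d\otimes L^2(\mathrm{Gr})$, where $P$ acts by $\psi(P)\mapsto P\psi(P)$. Define
$$h=\frac d2-r,\qquad y=\mathbf L+\frac d2,\qquad T=\frac{y-h}{y+h}.$$
By Fact 2.5, the irreducible components of this space are of three kinds. In the list below, $j\le r$, both $\mu$ and $\mu+\mathbf e_j$ are partitions, and $\omega:=\mu_j-j+1+d/2\ge h+1$.

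- The *positive* component $(\mu,j)$ is $\mathcal W_{\xi(\mu)+\mathbf e_j}\subset\mathbb C^d\otimes\mathcal W_{\xi(\mu)}$. On it, $y=\omega$.
- The *negative* component $(\mu,j)$ is the copy of the same representation in $\mathbb C^d\otimes\mathcal W_{\xi(\mu+\mathbf e_j)}$, obtained by adding $\mathbf e_{d+1-j}$. On it, $y=-\omega$.
- The remaining components are obtained by adding $\mathbf e_{r+1}$. On them, $y=h$.

The representation $\mathcal W_{\xi(\mu)+\mathbf e_j}$ occurs in no other component. The list also shows that $T$ is well defined and positive semidefinite.

**Lemma 4.3.** *We have $\langle v|T|v\rangle\preceq I$ for every unit vector $v$, and $\operatorname{tr}_{\mathbb C^d}T\preceq2rI$.*

*Proof.* Fix $\xi=\xi(\mu)$ and a non-integer $z\in(r-d,-r)$. By covariance, we may take $v=|d\rangle$.

In (2), interlacing gives $x'_k=x_{k+1}$ for $r<k<d-r$, so these factors cancel. Of those that remain, exactly the last $r$ in the numerator and the last $r$ in the denominator are negative. Hence $\langle v|(\mathbf L-z)^{-1}|v\rangle\succeq0$.

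In (1), the factors with $r<k\le d-r$ telescope to $(r-d-z)/(-r-z)<0$. All other factors are positive. Hence $\operatorname{tr}_{\mathbb C^d}(\mathbf L-z)^{-1}\succeq I$.

Let $z$ decrease to $r-d$, which is not an eigenvalue of $\mathbf L$. Both claims follow from $T=I-(d-2r)(\mathbf L+d-r)^{-1}$. ∎

**Lemma 4.4.** *The Hermitian operator $F=iD^{-1/2}[D,P]D^{-1/2}$ satisfies*
$$|\langle\varphi|F|\varphi\rangle|\le\frac4d\,\|\varphi\|\,\langle\varphi|T|\varphi\rangle^{1/2}.$$

*Proof.* Applying $L_{ba}$ to the matrix-valued function $P$ gives $[P,e_{ba}]$, and $\sum_{a,b}e_{ab}[P,e_{ba}]=rI-dP$. By the product rule,
$$\mathbf LP\psi=(r-dP)\psi+\sum_{a,b}e_{ab}P\,L_{ba}\psi.$$
At a given point $P$, evaluate the sum in a basis that diagonalizes $P$. Derivatives along matrices commuting with $P$ vanish there. Every other matrix unit satisfies $e_{ab}P=(I-P)e_{ab}$. Thus $\mathbf LP=r-dP+(I-P)\mathbf L$. In terms of $R=I-2P$, this reads
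$$yR+Ry=2h.$$
This is a degenerate affine Hecke relation of the kind studied in [EFM09].

It follows that $S:=R-h/y$ anticommutes with $y$, and $R^2=I$ gives $S^2=1-h^2/y^2$. The operator $S$ also commutes with $\mathsf U(d)$. So it vanishes where $y=h$, and it exchanges the positive and negative components $(\mu,j)$, acting as $\sqrt{\omega^2-h^2}/\omega$ times a unitary.

Put $p=\omega-h$ and $q=\omega+h-1\ge d-2r$. Then $2\omega=p+q+1$, and
$$\rho:=\frac{D(\mu+\mathbf e_j)}{D(\mu)}=\frac{(p+1)(q+1)}{pq}.$$
Since $P=\frac12(I-h/y-S)$ and $D$ commutes with $y$, the operator $F$ exchanges the same two components. It acts there as $\gamma$ times a unitary, where
$$\gamma=\frac{\rho^{1/2}-\rho^{-1/2}}2\cdot\frac{\sqrt{p(q+1)}}{\omega}=\frac1{\sqrt{(p+1)q}}.$$
On the negative component, $T=(q+1)/p$. Hence $\gamma^2\le T/q^2\le4T/d^2$ there.

Write $F=F_0+F_0^\dagger$, where $F_0$ maps positive components to negative ones. We have shown that $F_0F_0^\dagger\preceq4T/d^2$. The lemma follows from $|\langle\varphi|F|\varphi\rangle|\le2\|\varphi\|\,\|F_0^\dagger\varphi\|$. ∎

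### 4.3 Extrapolating to a full layer

**Lemma 4.5.** *A layer of $N$ possibly controlled queries to $e^{i\theta P}$ multiplies $\Phi$ by at most $(1+8\theta a)^{2r}$, where $a=a(N/(dr))$.*

*Proof.* Different values of the control qubits give orthogonal sectors, each with at most $N$ ordinary queries. So it suffices to treat ordinary queries.

Put $\psi_s=(e^{isP})^{\otimes N}\psi$, $f(s)=\Phi(\psi_s)$ and $\varphi=D^{1/2}\psi_s$. Then $f'(s)=\sum_i\langle\varphi|F^{(i)}|\varphi\rangle$. Lemma 4.4, Cauchy–Schwarz, and Lemmas 2.6 and 4.3 give
$$|f'(s)|\le\frac4d\sqrt{N(N+2dr)}\,f(s)=2ra\,f(s).$$
Hence $f(s)\le e^{2ra|s|}f(0)$. If $\theta a\le1$, we are done because $e^{\theta a}\le1+2\theta a$.

Otherwise, put $s_0=1/a<\theta$. By Lemma 4.2, $f(s)+f(-s)$ is a polynomial of degree at most $2r$ in $\sin(s/2)$. It lies between $0$ and $2e^{2r}f(0)$ for $|s|\le s_0$. Since $f\ge0$, Fact 2.3 gives
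$$f(\theta)\le2e^{2r}\left(\frac{2\sin(\theta/2)}{\sin(s_0/2)}\right)^{2r}f(0)\le2(2e\theta a)^{2r}f(0)\le(8\theta a)^{2r}f(0).$$
The middle step uses that $\sin x/x$ decreases on $(0,\pi/2]$. ∎

### 4.4 Success forces a large potential

**Lemma 4.6.** *If $H$ is Hermitian with trace norm at most $2r$, then $\langle\psi|\Delta_H|\psi\rangle\le(8e/d)^{2r}\Phi(\psi)$ for every smooth $\psi$.*

*Proof.* Diagonalize $H=\sum_kc_k|v_k\rangle\langle v_k|$. Put $\psi_s=e^{is\operatorname{tr}(HP)}\psi$, $f(s)=\Phi(\psi_s)$ and $\varphi=D^{1/2}\psi_s$. By Lemmas 4.3 and 4.4,
$$|f'(s)|=\Big|\sum_kc_k\langle v_k\otimes\varphi|F|v_k\otimes\varphi\rangle\Big|\le\frac{8r}d\,f(s).$$
So $0\le f\le e^{2r}f(0)$ on $[-d/4,d/4]$. Apply Fact 2.3 to the top coefficient identified in Lemma 4.2. ∎

*Proof of Theorem 4.1.* Round the output to a finite net of $\mathrm{Gr}$, so that $\|\widehat P-P\|\le1/8$ on success. For each possible output $\widehat P$, choose a partial isometry $J$ from its range into its kernel, and put $H=J+J^\dagger$. Then $H$ has operator norm $1$ and trace norm $2r$, and $(I-\widehat P)H\widehat P=J$. On success, $\|(I-P)HP-J\|\le1/4$, so $\Delta_H(P)\ge(3/4)^{2r}$.

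The final measurement commutes with $D$. Apply Lemma 4.6 to each unnormalized post-measurement state and sum over outcomes. Together with Lemma 4.5, this gives
$$\frac23\Big(\frac34\Big)^{2r}\le\Big(\frac{8e}d\Big)^{2r}\Phi(\psi_{\rm final})\le\Big(\frac{8e}d\Big)^{2r}(dr)^r\prod_{i=1}^t\Big(1+8\theta\,a\big(\tfrac{N_i}{dr}\big)\Big)^{2r}.$$
Take $2r$-th roots and use $\sqrt{2/3}\cdot3/(32e)>1/36$. ∎

## 5 Proof of Theorem 1.1

### 5.1 The upper bound

If $d/r$ is bounded by a constant, the one-layer $O(d^2/\varepsilon)$ protocol of [HLY26] suffices. Assume that $d/r$ is large. We may also assume that $t\le\Lambda$, since $\lfloor\Lambda\rfloor$ layers give the claimed bound for larger $t$.

Let $\eta$ be a small constant multiple of $\varepsilon$, and take $K$ from Lemma 3.4. Layer $i$ contains the probes of Lemma 3.3 and the $(K,X_i)$-probe. The last layer also contains the probes of Lemma 3.5, with $k=6r$ and accuracy parameter $3\eta$. In each layer we first estimate $\phi$ and undo the estimate on the remaining probes. We then perform step $i$ of the power method.

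By Lemma 3.2 with $M=CKdr$, each layer uses $O(Kdr)$ queries. The total is
$$O(tKdr)=O\big(t\,(d/r)^{1/(2t)}\,dr/\varepsilon\big).$$

For the analysis, ignore the simulation error of Lemma 3.2, and replace any failed phase estimate by the exact phase. This changes the output distribution by $O(\Lambda\sqrt{r/d})\le0.1$ in total variation. Lemma 3.4 then applies. With probability at least $0.99$, the phase-corrected unitary $W$ of the last layer satisfies
$$\|W-U\|\le\eta,\qquad\|(W-I)(I-V_tV_t^\dagger)\|\le3\eta.$$
Both $W$ and $V_t$ are independent of the random matrix in Lemma 3.5. That lemma therefore returns $\widehat U$ with $\|\widehat U-U\|\le C\eta\le\varepsilon/2$, except with probability $0.1$. The overall success probability exceeds $2/3$.

### 5.2 The lower bound

Choose $\theta\in(0,\pi]$ with $|e^{i\theta}-1|=20\varepsilon$, so that $\theta\le32\varepsilon$. Each $U_P=e^{i\theta P}$ lies in $\mathsf U(d,r)$.

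Suppose first that $d/r\ge36^4$. Any two unitaries $U_P,U_{P'}$ fix a common vector. Probing with an equal superposition of that vector and an eigenvector of $U_P^\dagger U_{P'}$ shows that
$$\|\mathcal U_P-\mathcal U_{P'}\|_\diamond\ge\|U_P-U_{P'}\|=|e^{i\theta}-1|\,\|P-P'\|.\tag{5}$$
Rounding a successful estimate to the nearest $\mathcal U_{\widehat P}$ therefore gives $\|\widehat P-P\|\le1/10$.

Let $N=\sum_iN_i$ and $n=N/(tdr)$. Theorem 4.1, the arithmetic–geometric mean inequality and the concavity of $a$ give
$$8\theta\,a(n)\ge\beta:=\Big(\frac1{36}\sqrt{\frac dr}\Big)^{1/t}-1.\tag{6}$$
Since $\ln(\sqrt{d/r}/36)\ge\Lambda/5$, we have $\beta\ge\Lambda/(5t)\ge\varepsilon/5$. So $a(n)$ is bounded below by a positive constant, which implies $n=\Omega(a(n))$. Consequently,
$$N=\Omega(t\beta\,dr/\varepsilon).$$
For $t\ge\Lambda$, use $t\beta\ge\Lambda/5$. For $t\le\Lambda$, we have $\beta\ge1/5$, and hence $\beta\ge(1+\beta)/6\ge(d/r)^{1/(2t)}/216$. This proves both cases.

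If $d/r<36^4$, the claim reduces to $N=\Omega(r^2/\varepsilon)$. For $r\ge2$, the family contains $Z\oplus I$ for every $Z\in\mathsf U(r)$, and each query to it can be simulated by one controlled query to $Z$. By [HKOT23, Theorem 1.2], learning $Z$ to diamond distance $2\varepsilon<1/8$ takes $\Omega(r^2/\varepsilon)$ such queries. For $r=1$, the learner must distinguish $I$ from $U_P$, which takes $\Omega(1/\varepsilon)$ queries by the triangle inequality. This completes the proof of Theorem 1.1. ∎

*Proof of Corollary 1.2.* Take $\theta=\pi$. The upper bound follows from Theorem 1.1 with $\varepsilon=1/20$, together with (5). For the lower bound, (6) holds with $\beta\ge1/5$, so $N=\Omega(t\beta\,dr)=\Omega(t\,dr\,(d/r)^{1/(2t)})$. ∎
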